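\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BT}{{\mathbb T}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\begin{document}

\title[Rate-bounded uncertainty]{Structured singular value versus finite
tests: two examples with rate-bounded uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When structured uncertainty may vary arbitrarily in time, robust stability of a
rational plant is decided by one linear matrix inequality, whose size depends
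only on the structure and the order of the plant. We show that this result does
not extend to linear, causal, complex perturbations with a prescribed bound
$\nu$ on their rate of variation. First we give a $4\times4$ polynomial plant,
with two nonrepeated full blocks, whose structured singular value is
$1+\frac{\nu}{2\pi}\log\log\frac1\nu+O(\nu)$ as $\nu\to0$. A deformation of this
plant shows that exact tests for this structure and plants of order four cannot
have size bounded independently of $\nu$. Second, for every fixed $0<\nu<2$ and
a structure with two scalar blocks of rate $\nu$ and four time-invariant blocks,
we show that the structured singular value is not a semialgebraic function on
the plants of order twelve. For that structure no finite system of polynomial
matrix inequalities is exact, even if frequency sweeps are allowed.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

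The structured singular value of Doyle \cite{Doyle} and Safonov \cite{Safonov}
measures how large a block diagonal perturbation a feedback loop can tolerate.
Its value depends on how much time variation the perturbation is allowed. Let $V$
be the forward shift on $\ell^2=\ell^2({\mathbb Z}_+)$, and let the plant $M$ be
a rational matrix function without poles in the closed unit disk. Given rates
$\bnu=(\nu_p)$, consider the causal operators
\begin{equation}\label{class}
 \Delta=\diag_p W_p,\qquad \|W_p\|\le1,\qquad \|VW_p-W_pV\|\le\nu_p,
\end{equation}
where each $W_p$ is a matrix of prescribed size over $\cL(\ell^2)$. Put
\begin{equation}\label{mu}
 \mu_\bnu(M)=\sup_\Delta\ \rho(\Delta M(V)),
\end{equation}
where $\rho$ denotes the spectral radius. The operator $I-\Delta M(V)$ is
invertible for all these $\Delta$ if $\mu_\bnu(M)<1$, and fails to be invertible
for one of them if $\mu_\bnu(M)>1$. We write $\mu_\nu$ when all rates equal $\nu$.

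A rate $\nu_p\ge2$ is no restriction. For unrestricted rates, Ball, Groenewald
and ter Horst \cite[Theorem 5.1]{BGtH} proved that the structured singular value
equals its bound by constant diagonal scalings, for blocks of any shape and
multiplicity. Their work extends that of Megretski-Treil \cite{MT}, Shamma
\cite{Shamma} and Paganini; see \cite{DP}, where causality is also discussed. For
rational plants the result is one linear matrix inequality (LMI), of a size fixed
by the structure and the order of the plant \cite[Remark 5.6]{BGtH}.

Smaller rates are taken up in \cite[Remark 5.7]{BGtH}, and exact results are
known in the extreme cases. Rate zero gives the supremum over frequency of the
classical structured singular value. Poolla and Tikku \cite{PT} showed that
frequency-dependent scaling is exact in the limit $\nu\downarrow0$. Paganini
\cite{Paganini} treated a mixture of time-invariant and unrestricted blocks by a
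test involving a fixed number of frequency variables. Each of these criteria can
be written with finitely many polynomial inequalities and quantifiers over real
variables. We call such a criterion a \emph{finite test}. For intermediate rates,
K\"oro\u{g}lu and Scherer \cite{KS} obtained upper and lower bounds by
semidefinite programming. This leaves the question whether the exact LMI of
\cite{BGtH}, or at least some exact finite test, extends to prescribed rates. We
know of no earlier obstruction. Here we give two.

The first comes from the plant
\begin{equation}\label{M0}
 M_0=\left[\begin{array}{c|ccc}
 \frac12a_+&\frac12a_+a_-&0&0\\[1pt] 0&0&a_+&0\\ 0&0&0&a_-\\ \hline
 \frac12&\frac12a_-&0&0\end{array}\right],
 \qquad a_\pm(z)=\frac{1\pm z}{\sqrt2},
\end{equation}
with one block of size $1\times3$ and one of size $3\times1$. At every frequency
the classical structured singular value and its scaling bound both equal $1$.
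We prove that
\begin{equation}\label{loglog}
 \mu_\nu(M_0)=1+\frac{\nu}{2\pi}\log\log\frac1\nu+O(\nu)\qquad(\nu\downarrow0).
\end{equation}
No finite test that is polynomial in $\nu$ can produce such a function. By
deforming $M_0$ we obtain more: the size of an exact test for this structure must
tend to infinity as $\nu\downarrow0$, even if a separate test is designed for
each $\nu$ (Theorem \ref{T:I}).

The second obstruction is present at every fixed rate $0<\nu<2$. For a structure
with two scalar blocks of rate $\nu$ and four time-invariant blocks, there is no
exact finite test of any size (Theorem \ref{T:II}). Neither example uses repeated
blocks.

The iterated logarithm in \eqref{loglog} has its source in operator theory. The
function $|x|$ is not operator Lipschitz \cite{Kato}, and Aleksandrov and Peller
\cite{AP} proved that its operator modulus of continuity on a bounded interval
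has order $\nu\log\log(1/\nu)$. We use their ideas of reducing a divided
difference to a hyperbolic tangent and of testing it against the Hilbert
transform. What we add is a polynomial plant which forces the optimal scaling to
be $1+|\cos\omega|$, together with causal perturbations which turn the commutator
estimate into an eigenvalue with the same leading constant. The second example
has a different source. In it, $\mu_\bnu$ detects the rate of polynomial
approximation of an analytic function.

In Section \ref{S:prelim} we collect some preliminaries. Section \ref{S:setup}
compares $\mu_\bnu$ with models in which $V$ is replaced by a unitary operator,
and states the Main Results. These are proved in Sections \ref{S:small} and
\ref{S:fixed}.

\section{Preliminaries on commutators, eigenvalues and semialgebraic
functions}\label{S:prelim}

If $A$ is an operator on a Hilbert space $\cK$ and $W$ is a matrix over
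$\cL(\cK)$, we form $AW$, $WA$ and $[A,W]=AW-WA$ entrywise. For unitary $U$ we
have $\|[U,W]\|=\|[U^*,W]\|=\|[U,W^*]\|$, and hence
\begin{equation}\label{real}
 \|[\re U,W]\|\le\|[U,W]\|.
\end{equation}
The order of growth in the first lemma is that of \cite{AP}. We give a proof
because we need the leading constant.

\begin{lemma}\label{L:comm}
Let $A$ be a selfadjoint contraction, let $0<\eta\le1/10$, and put
$D=(I+(A^2+\eta^2I)^{1/2})^{1/4}$. Then, with an absolute constant $C$,
\[
 \|[D,W]\|\le\Big(\frac1{2\pi}\log\log\frac1\eta+C\Big)\|[A,W]\|.
\]
\end{lemma}

\begin{proof}
Both sides are norm continuous in $A$, so we may assume that $A$ has finite
spectrum. Put $\phi(x)=(x^2+\eta^2)^{1/2}$. For $x=\eta\sinh u$ and
$y=\eta\sinh v$ we have
\[
 \phi(x)-\phi(y)=(x-y)\tanh\frac{u+v}2
 =(x-y)\int_0^\infty\frac{2\sin k(u+v)}{\sinh\pi k}\,dk.
\]
Let $K=[A,W]$ and $B=\arsinh(A/\eta)$, so that $\|B\|\le L:=\arsinh(1/\eta)$.
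Comparing blocks with respect to the eigenspaces of $A$ gives
\[
 [\phi(A),W]=\int_0^\infty
 \frac{e^{ikB}Ke^{ikB}-e^{-ikB}Ke^{-ikB}}{i\sinh\pi k}\,dk.
\]
The numerator has norm at most $\min(4kL,2)\|K\|$. Splitting the integral at
$k=1/L$, we get
\[
 \|[\phi(A),W]\|\le\Big(\frac4\pi+\frac2\pi\log\coth\frac{\pi}{2L}\Big)\|K\|
 =\Big(\frac2\pi\log\log\frac1\eta+O(1)\Big)\|K\|.
\]
If $S\succeq I$, the identity $S[S,W]+[S,W]S=[S^2,W]$ yields
$[S,W]=\int_0^\infty e^{-tS}[S^2,W]e^{-tS}dt$, so
$\|[S,W]\|\le\frac12\|[S^2,W]\|$. Apply this to $S=D$ and to $S=D^2$.
\end{proof}

\begin{lemma}\label{L:eig}
Let $G$ be a Hermitian matrix with spectrum in $[-1,0]\cup\{1\}$, and let $e$ be
an isometry from $\BC^m$ onto $\ker(I-G)$, where $m\ge1$. Suppose that
$\|E\|\le1/8$ and that $F=e^*Ee$ is Hermitian. Then
\[
 \rho((I+E)G)\ge1+\lambda_{\max}(F)-4m\|E\|^2.
\]
\end{lemma}

\begin{proof}
Write $G=I\oplus G_0$, partition $E$ accordingly, and put
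\[
 A_t=\begin{bmatrix}I+F&tE_{12}G_0\\ tE_{21}&(I+E_{22})G_0\end{bmatrix}
 \qquad(0\le t\le1).
\]
Then $A_1=(I+E)G$. For $|\lambda-1|\le1/4$ the resolvent of the lower right block
has norm at most $2$. By taking a Schur complement we see that every eigenvalue
of $A_t$ in this disk is within $2\|E\|^2$ of an eigenvalue of the Hermitian
matrix $I+F$. The $m$ closed disks of radius $2\|E\|^2$ about these eigenvalues
lie in $|\lambda-1|<1/4$. Hence a continuous path of eigenvalues of $A_t$
starting at $1+\lambda_{\max}(F)$ stays in one component of their union. Such a
component has diameter at most $4m\|E\|^2$.
\end{proof}

By a \emph{formula} we mean a first-order formula in the language of ordered
rings, with variables ranging over ${\mathbb R}$. Arbitrary real constants may
occur, and each counts as one symbol toward the \emph{size} of the formula. A
function is \emph{semialgebraic} if its graph is defined by a formula. We use two
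standard facts; see \cite{BCR}.
\begin{itemize}
\item[(S1)] The graph of a real-valued semialgebraic function lies in the zero
set of a nonzero polynomial, whose degree is bounded in terms of the size of a
defining formula.
\item[(S2)] A semialgebraic function of $\eta\in(0,1)$ either vanishes near $0$,
or is asymptotic to $c\eta^q$ as $\eta\downarrow0$, with $c\ne0$ and
$q\in{\mathbb Q}$.
\end{itemize}
The bound in (S1) does not depend on the constants in the formula, because they
can be treated as free variables while quantifiers are eliminated.

\section{The rate-bounded uncertainty structure}\label{S:setup}

\subsection{Unitary models}

A \emph{structure} is a finite list of block sizes and rates $\nu_p\ge0$. In the
terminology of \cite{BGtH}, all multiplicities are one. For an isometry $U$ on
$\cK$, let $\cB(U)$ be the set of all $\Delta=\diag_pW_p$, where $W_p$ is a matrix
over $\cL(\cK)$ of the prescribed size with $\|W_p\|\le1$ and
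$\|[U,W_p]\|\le\nu_p$. The supremum in \eqref{mu} is over the causal elements of
$\cB(V)$, that is, those which are lower triangular with respect to time.

For a finite subset $\Omega$ of the unit circle $\BT$, let $U_\Omega$ be
multiplication by the variable on $\BC^\Omega$. We identify functions on $\Omega$
with diagonal operators. The first inequality below is in the spirit of the power
distribution argument of \cite{PT}.

\begin{proposition}\label{P:models}
For every structure and every plant $M$,
\[
 \sup_{\Omega\ \mathrm{finite}}\ \sup_{\Delta\in\cB(U_\Omega)}
 \rho(\Delta M(U_\Omega))
 \ \le\ \mu_\bnu(M)\ \le\
 \sup_{U\ \mathrm{unitary}}\ \sup_{\Delta\in\cB(U)}\rho(\Delta M(U)).
\]
\end{proposition}

\begin{proof}
Let $\Delta\in\cB(U_\Omega)$. Move the points of $\Omega$ slightly, keeping the
matrix $\Delta$ fixed. The blocks of rate zero are diagonal, and they still
commute with $U_\Omega$. The other rate bounds are restored if $\Delta$ is
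multiplied by a number close to $1$. Since the spectral radius of a matrix is
continuous, we may therefore assume that $\Omega$ consists of $L$-th roots of
unity for some $L$.

Let $g(z)=L^{-1}\sum_{j=0}^{L-1}z^j$ and $(\Lambda_\zeta x)(t)=\zeta^{-t}x(t)$.
Define a causal column and a causal row by
\[
 {\mathcal A}=\operatorname{col}_{\zeta\in\Omega}\big[g(V)\Lambda_\zeta^*\big],
 \qquad
 {\mathcal S}=\operatorname{row}_{\zeta\in\Omega}\big[\Lambda_\zeta g(V)\big].
\]
We have $\Lambda_\zeta V\Lambda_\zeta^*=\bar\zeta V$, and
$\sum_{\zeta^L=1}|g(\bar\zeta z)|^2=1$ for $z\in\BT$. Hence ${\mathcal A}$ and
${\mathcal S}$ are contractions, and
\[
 {\mathcal A}V=(U_\Omega\otimes V){\mathcal A},\qquad
 V{\mathcal S}={\mathcal S}(U_\Omega\otimes V).
\]
Thus $\widetilde W_p={\mathcal S}(W_p\otimes I){\mathcal A}$ is a causal
contraction with
$[V,\widetilde W_p]={\mathcal S}([U_\Omega,W_p]\otimes V){\mathcal A}$, and
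$\widetilde\Delta=\diag_p\widetilde W_p$ satisfies \eqref{class}.

Suppose that $\Delta M(U_\Omega)\xi=\lambda\xi$ with $\xi\ne0$, and consider the
nonzero periodic sequence $x(t)=\sum_\zeta\zeta^{-t}\xi_\zeta$,
$t\in{\mathbb Z}$. The formula for $\widetilde\Delta M(V)$ defines a causal kernel
on all of ${\mathbb Z}$ which decays exponentially off the diagonal. This kernel
maps $x$ to $\lambda x$, because $g(1)=1$ and $g$ vanishes at the other $L$-th
roots of unity. If $x_N$ is the truncation of $x$ to $[0,N)$, then
$\|(\lambda-\widetilde\Delta M(V))x_N\|$ stays bounded while $\|x_N\|\to\infty$.
So $\lambda$ is in the spectrum of $\widetilde\Delta M(V)$. This proves the first
inequality.

For the second, let $\Delta\in\cB(V)$ be causal, and let $\pi$ be a unital
$*$-representation of $\cL(\ell^2)$ whose kernel is the ideal of compact
operators. Then $U=\pi(V)$ is unitary, $\pi(\Delta)\in\cB(U)$, and the essential
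spectral radius of $\Delta M(V)$ equals $\rho(\pi(\Delta)M(U))$. At a spectral
point $\lambda$ of larger modulus, $\lambda-\Delta M(V)$ is Fredholm of index
zero, so $\lambda$ is an eigenvalue. By causality, the first nonzero entry of an
eigenvector is an eigenvector of $\Delta_0M(0)$ for $\lambda$. Here $\Delta_0$ is
the diagonal entry of $\Delta$ at that time, a constant block diagonal
contraction. The spectral radius is subharmonic \cite{Vesentini}, so
$|\lambda|\le\rho(\Delta_0M(\zeta))$ for some $\zeta\in\BT$. The number on the
right comes from the unitary model $\cK=\BC$, $U=\zeta$.
\end{proof}

\subsection{Finite tests}\label{S:tests}

A \emph{plant of order $n$} is given by a realization $M(z)=D+zC(I-zA)^{-1}B$
with $A\in\BC^{n\times n}$ and $\rho(A)<1$. Fix $n$ and a structure. A
\emph{finite test} is a formula whose free variables are the real and imaginary
parts of the entries of $A,B,C,D$. The solvability of any system of linear or
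polynomial matrix inequalities whose coefficients are polynomial in these
variables is a finite test. So is the requirement that such a system be solvable
at every frequency. The constants in a test may depend on the rates in any way.

We call a test \emph{exact} if it accepts every plant with $\mu_\bnu(M)<1$ and
rejects every plant with $\mu_\bnu(M)>1$. In that case
\begin{equation}\label{recover}
 \mu_\bnu(M)=\inf\{\gamma>0\colon\text{the test accepts }
 (A,B,C/\gamma,D/\gamma)\},
\end{equation}
so $\mu_\bnu$ is semialgebraic on the plants of order $n$.

\subsection{Main Results}

Let $a_\pm$ be as in \eqref{M0}. For $0\le\delta<1$ put
$\beta=\sqrt{1-\delta^2}$ and
\[
 R_\delta=\frac1{\sqrt{2+2\beta}}
 \begin{bmatrix}\sqrt\beta\,a_+\\1\end{bmatrix}
 \begin{bmatrix}1&\sqrt\beta\,a_-\end{bmatrix},\qquad
 T_\delta=\begin{bmatrix}a_+&\delta a_-\\0&\beta a_-\end{bmatrix}.
\]
Define the plant $M_\delta\colon(u_1,\dots,u_4)\mapsto(y_1,\dots,y_4)$ by
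\[
 \begin{bmatrix}y_1\\y_4\end{bmatrix}=R_\delta\begin{bmatrix}u_1\\u_2\end{bmatrix},
 \qquad
 \begin{bmatrix}y_2\\y_3\end{bmatrix}=T_\delta\begin{bmatrix}u_3\\u_4\end{bmatrix}.
\]
The loop is closed by $u_1=W_1(y_1,y_2,y_3)$ and $(u_2,u_3,u_4)=W_2y_4$. For
$\delta=0$ this is \eqref{M0}. Two delays suffice for each of $R_\delta$ and
$T_\delta$, so $M_\delta$ has a realization of order $4$ which is semialgebraic
in $\delta$.

\begin{theorem}[First Main Result]\label{T:I}
Consider the structure with one $1\times3$ block and one $3\times1$ block, both
of rate $\nu$.
\begin{enumerate}
\item There are absolute constants $C,\eta_0>0$ such that
\[
 \Big|\mu_\nu(M_\delta)-1-\frac{\nu}{2\pi}\log\log\frac1{\nu+\delta}\Big|\le C\nu
\]
whenever $\nu>0$, $\delta\ge0$ and $\nu+\delta\le\eta_0$.
\item Let $s(\nu)$ be the least size of an exact finite test for plants of order
$4$, with $s(\nu)=\infty$ if there is none. Then $s(\nu)\to\infty$ as
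$\nu\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Second Main Result]\label{T:II}
Fix $0<\nu<2$. Consider the structure with two $1\times1$ blocks of rate $\nu$,
two $1\times2$ blocks of rate $0$ and two $2\times1$ blocks of rate $0$. Then
$\mu_\bnu$ is not semialgebraic on the plants of order $12$. In particular there
is no exact finite test for these plants.
\end{theorem}

\section{Structured singular value versus diagonal scaling at small rates: a
plant whose optimal scaling has a corner}\label{S:small}

In this section $\eta=\nu+\delta$ is assumed sufficiently small, and all implied
constants are absolute.

\subsection{The plant at a fixed frequency}

Let $\zeta\in\BT$ and $x=\re\zeta$, so that $|a_\pm(\zeta)|^2=1\pm x$. The matrix
$T_\delta^*T_\delta$ has trace $2$ and determinant $\beta^2(1-x^2)$. Hence
\[
 \tau:=\|T_\delta(\zeta)\|^2=1+\sqrt{\delta^2+\beta^2x^2}
\]
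is the larger root of $t^2-2t+\beta^2(1-x^2)$. For $t>0$ consider the scaled plant
\[
 M^{(t)}=\diag(t^{-1/4}I_3,\,t^{1/4})\,M_\delta(\zeta)\,
 \diag(t^{1/4},\,t^{-1/4}I_3).
\]
Up to the order of the rows, it is the direct sum of $t^{-1/2}T_\delta$ and a
rank-one matrix $R^{(t)}$ with
\[
 \|R^{(t)}\|^2=\frac{(t+\beta(1+x))(t+\beta(1-x))}{(2+2\beta)t}
 =1+\frac{t^2-2t+\beta^2(1-x^2)}{(2+2\beta)t}.
\]
Both summands have norm $1$ at $t=\tau$. The first has larger norm for $t<\tau$,
and the second has larger norm for $t>\tau$. So $\tau$ is the unique optimal
scaling. For $\delta=0$ it equals $1+|x|$.

Put
\[
 P=\frac{\tau}{\tau+\beta(1-x)},\qquad Q=\frac{\tau}{\tau+\beta(1+x)}.
\]
Both numbers lie in $[\frac12,1]$, since $\tau\ge1+\beta|x|$.

\begin{lemma}\label{L:frozen}
For each $\zeta\in\BT$ there are unit vectors $h,k\in\BC^3$ such that
\[
 \begin{bmatrix}k^*&0\\0&1\end{bmatrix}M^{(\tau)}
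 \begin{bmatrix}1&0\\0&h\end{bmatrix}
 =G:=\begin{bmatrix}1-Q&\sqrt{PQ}\\\sqrt{PQ}&1-P\end{bmatrix}.
\]
The eigenvalues of $G$ are $1$ and $1-P-Q\in[-1,0]$. A unit eigenvector for $1$ is
$e=(e_1,e_2)=(\sqrt P,\sqrt Q)/\sqrt{P+Q}$.
\end{lemma}

\begin{proof}
There are unimodular numbers $\chi_\pm$ such that
\[
 R^{(\tau)}=\begin{bmatrix}\chi_+\sqrt{1-Q}\\\sqrt Q\end{bmatrix}
 \begin{bmatrix}\sqrt P&\chi_-\sqrt{1-P}\end{bmatrix}.
\]
Choose unit vectors $v,v'\in\BC^2$ with $\tau^{-1/2}T_\delta v=v'$. Let
$\sigma=\sqrt{P+Q-1}$ and put
\[
 h=Q^{-1/2}\big(\bar\chi_-\sqrt{1-P},\ \sigma v\big),\qquad
 k=P^{-1/2}\big(\chi_+\sqrt{1-Q},\ \sigma v'\big).
\]
These are unit vectors. The upper right entry of the product is
$((1-P)(1-Q)+\sigma^2)/\sqrt{PQ}=\sqrt{PQ}$, and the other entries are immediate.
Finally $Ge=e$ and $\operatorname{tr}G=2-P-Q$.
\end{proof}

In particular the classical structured singular value of $M_\delta(\zeta)$ and
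its scaling bound are both $1$.

\subsection{Proof of Theorem \ref{T:I}}

\subsubsection*{Step 1: the upper bound}

Let $U$ be unitary and $\Delta=\diag(W_1,W_2)\in\cB(U)$. Put
$\widetilde\tau=1+\sqrt{\eta^2+\beta^2x^2}$. Then
$\tau\le\widetilde\tau\le\tau+\nu$, and so
$\|M^{(\widetilde\tau)}\|\le(\widetilde\tau/\tau)^{1/2}\le1+\nu$ on $\BT$. With
$D=\widetilde\tau(U)^{1/4}$, the operator $\Delta M_\delta(U)$ is similar to
\begin{equation}\label{similar}
 \diag(D^{-1}W_1D,\ DW_2D^{-1})\,M^{(\widetilde\tau)}(U).
\end{equation}
Since $D\succeq I$, the first factor has norm at most $1+\max_p\|[D,W_p]\|$.
Apply Lemma \ref{L:comm} with $A=\beta\re U$, and then \eqref{real} and
Proposition \ref{P:models}. The result is
\[
 \mu_\nu(M_\delta)\le\Big(1+\frac\nu{2\pi}\log\log\frac1\eta+C\nu\Big)(1+\nu)
 =1+\frac\nu{2\pi}\log\log\frac1\eta+O(\nu).
\]

\subsubsection*{Step 2: the lower bound}

We couple frequencies at many scales on the two sides of the corner. Put
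\[
 \theta=\eta^{1/8},\qquad n=\lfloor\log_2(1/\theta)\rfloor,\qquad
 x_j=2^{-j}\theta,\qquad \zeta_j^\pm=\pm x_j+i\sqrt{1-x_j^2}
\]
for $1\le j\le n$, and let $\Omega$ consist of the $2n$ points $\zeta_j^\pm$. Note
that $\theta^2\le x_j\le\theta\le2^{-n}$ and $\nu,\delta\le\theta^8$. Let $H$ be
the real skew-symmetric matrix on $\BC^\Omega$ with entries
\[
 H(\zeta_j^+,\zeta_l^-)=-H(\zeta_l^-,\zeta_j^+)
 =\frac{(1-1/n)\,\nu}{\pi(j-l)(x_j+x_l)}\qquad(j\ne l),
\]
all other entries being zero. Then $\|H\|\le n\nu\theta^{-2}$, so
\begin{equation}\label{Hsmall}
 n\|H\|^2\le n^3\theta^4\nu=O(\nu).
\end{equation}
We have $\zeta_j^+-\zeta_l^-=(x_j+x_l)(1+O(\theta))$. By Hilbert's inequality, the
matrix with entries $1/(j-l)$ off the diagonal and zeros on it has norm at most
$\pi$. Therefore
\[
 \|[U_\Omega,H]\|\le(1-1/n)(1+O(n\theta))\,\nu.
\]

Regard the quantities in Lemma \ref{L:frozen} as functions on $\Omega$, and put
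\[
 H_p=\tfrac12e_p^{-1}He_p^{-1}\quad(p=1,2),\qquad
 W_1=(I+H_1)k^*,\qquad W_2=h(I-H_2).
\]
On $\Omega$ we have $e_p^2=\frac12+O(\theta)$. Since $n^2\theta\to0$ as
$\eta\to0$, it follows that $\|[U_\Omega,W_p]\|\le\nu$ for small $\eta$. Each
$H_p$ is skew-adjoint, so $\|W_p\|^2\le1+\|H_p\|^2=1+O(\nu)$. Thus
$\Delta=\diag(W_1,W_2)$ belongs to $\cB(U_\Omega)$ after division by a number of
the form $1+O(\nu)$.

Now let $D=\tau^{1/4}$ on $\Omega$. By the similarity used in \eqref{similar} and
by Lemma \ref{L:frozen}, the nonzero eigenvalues of $\Delta M_\delta(U_\Omega)$
are those of
\[
 (I+E)G,\qquad\text{where}\quad E=\diag(D^{-1}H_1D,\ -DH_2D^{-1}).
\]
Here $\|E\|=O(\|H\|)$. The matrix $F=e^*Ee=\frac12(D^{-1}HD-DHD^{-1})$ has entries
\[
 F(\zeta,\zeta')=H(\zeta,\zeta')\sinh\big(\log D(\zeta')-\log D(\zeta)\big),
\]
so it is real and symmetric. As a function of $x$, $\log\tau$ is even and has
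derivative $1+O(\theta)$ on $[\theta^2,\theta]$. Hence, for $m=|j-l|\ge1$,
\[
 F(\zeta_j^+,\zeta_l^-)
 =\frac{(1-1/n)\,\nu}{4\pi m}\cdot\frac{2^m-1}{2^m+1}\,(1+O(\theta)).
\]
Testing $F$ on the constant vector gives
\[
 \lambda_{\max}(F)\ge\Big(1-O\Big(\frac1n\Big)\Big)\frac{\nu}{2\pi}
 \sum_{m=1}^{n-1}\Big(1-\frac mn\Big)\frac1m\cdot\frac{2^m-1}{2^m+1}
 =\frac\nu{2\pi}\log n+O(\nu).
\]
Since $\log n=\log\log(1/\eta)+O(1)$, Lemma \ref{L:eig}, \eqref{Hsmall} and
Proposition \ref{P:models} yield
\[
 \mu_\nu(M_\delta)\ge1+\frac\nu{2\pi}\log\log\frac1\eta-O(\nu).
\]
This proves part (1).

\subsubsection*{Step 3: the size of exact tests}

Suppose that $s(\nu_i)$ is bounded along a sequence $\nu_i\downarrow0$. Put
$f_i(\delta)=(\mu_{\nu_i}(M_\delta)-1)/\nu_i$. By \eqref{recover} and (S1) there
are nonzero real polynomials $\Phi_i$ of bounded degree with
$\Phi_i(\delta,f_i(\delta))=0$ for $0<\delta<\eta_0$. After normalizing the
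coefficients and passing to a subsequence, we have $\Phi_i\to\Phi\ne0$. By part
(1), for each fixed $\delta$ the sequence $f_i(\delta)$ has a limit point
$f(\delta)$, and
\[
 \Phi(\delta,f(\delta))=0,\qquad
 f(\delta)=\frac1{2\pi}\log\log\frac1\delta+O(1).
\]
Write $\Phi(\delta,y)=\delta^j(\varphi(y)+\delta\Psi(\delta,y))$ with polynomials
$\varphi\ne0$ and $\Psi$. As $\delta\downarrow0$ we have
$\delta\Psi(\delta,f(\delta))\to0$. On the other hand $\varphi(f(\delta))$ stays
away from $0$, because $f(\delta)\to\infty$. This contradiction proves part (2).
\qed

\begin{remark}
The perturbations in \cite{BGtH} are not required to be causal. Part (2) of
Theorem \ref{T:I} remains true if causality is dropped from \eqref{mu}. Indeed,
the lower bound persists, and the argument of Step 3 then needs only the upper
bound $1+O(\nu\log(1/\delta))$ for $0<\delta<\eta_0$. To prove this bound, let
$c_j$ be the Fourier coefficients of $\log\tau$. The second and third derivatives
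of $\log\tau$ along $\BT$ have $L^1$ norms $O(1)$ and $O(1/\delta)$. Hence
$c_j=O(\min(j^{-2},\delta^{-1}j^{-3}))$ for $j\ge1$. The function
$\psi(z)=\frac14c_0+\frac12\sum_{j\ge1}c_jz^j$ is bounded uniformly in $\delta$,
satisfies $|e^\psi|=\tau^{1/4}$ on $\BT$, and has
\[
 \|[\psi(V),W_p]\|\le\nu\sum_{j\ge1}j|c_j|=O(\nu\log(1/\delta)).
\]
Now use the similarity of Step 1 with $D=e^{\psi(V)}$. The scaled plant has norm
$1$, and the scaled blocks have norm at most $1+O(\nu\log(1/\delta))$.
\end{remark}

\section{A fixed rate in the presence of time-invariant blocks}\label{S:fixed}

In this section $\nu\in(0,2)$ is fixed and the structure is that of Theorem
\ref{T:II}. We call the scalar blocks $W^\pm$, the time-invariant rows
$X^\pm=[X_1^\pm\ \ X_2^\pm]$ and the time-invariant columns
$Y^\pm=\operatorname{col}(Y_1^\pm,Y_2^\pm)$. The time-invariant blocks will act,
in a limit, as ideal filters for the right and left halves of the circle.

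\subsection{The plant}

For parameters $\epsilon,\eta,r\in(0,1)$ and $\gamma>0$, put
\[
 h(z)=1+\eta\,\frac{1-r}{1-rz},\qquad \alpha_+(z)=(1+z^2)h(z),\qquad
 \alpha_-(z)=\frac{1+z^2}{h(-z)}.
\]
The plant has eight inputs $w^\pm,v^\pm,u_1^\pm,u_2^\pm$. It forms the signals
\[
 y^\pm=\gamma\epsilon\,\alpha_\pm w^\mp
 +\frac{1-\epsilon}2\,(v^\pm+a_\mp u_1^\pm),
\]
and its eight outputs are the arguments of the blocks in the feedback equations
\[
 w^\pm=W^\pm y^\pm,\qquad
 v^\pm=X^\pm\begin{bmatrix}a_\pm y^\pm\\a_\pm u_2^\pm\end{bmatrix},\qquad
 \begin{bmatrix}u_1^\pm\\u_2^\pm\end{bmatrix}=Y^\pm y^\pm.
\]
For each sign, three states suffice for $\alpha_\pm$ and one for each of the three
factors $a_+$ or $a_-$. The zero and the pole of $h$ lie outside the closed disk.
So we obtain a plant $M$ of order $12$, with a realization that is semialgebraic
in the parameters. Define
\begin{equation}\label{Ndef}
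 \gamma_*(\epsilon,\eta,r)=\sup\{\gamma>0\colon\mu_\bnu(M)\le1\},\qquad
 N(\eta,r)=\limsup_{\epsilon\downarrow0}\ \frac1{\gamma_*(\epsilon,\eta,r)}.
\end{equation}

Since $h$ has real coefficients, $|h(\zeta)|$ is a function $m(x)$ of
$x=\re\zeta$. We have $1\le m\le2$ and, uniformly in $x$ and $r$,
\begin{equation}\label{mf}
 m(x)=1+\eta f(x)+O(\eta^2),\qquad f(x)=\frac{(1-r)(1-rx)}{1-2rx+r^2}\in(0,1].
\end{equation}
Define continuous functions $b_\pm$ on $[-1,1]$ by setting, for $0\le x\le1$,
\[
 b_+(x)=\sqrt{2x\,m(x)},\qquad b_-(-x)=\sqrt{2x/m(x)},\qquad b_+(-x)=b_-(x)=0.
\]
Thus $b_\pm^2=|\alpha_\pm|$ on the half circle $\pm\re\zeta\ge0$. When a unitary
$U$ is given, we abbreviate $a_\pm(U)$, $\alpha_\pm(U)$ and $b_\pm(\re U)$ to
$a_\pm$, $\alpha_\pm$ and $b_\pm$. We call an operator $W$ \emph{admissible} for
$U$ if $\|W\|\le1$ and $\|[U,W]\|\le\nu$.

\begin{lemma}\label{L:reduce}
We have $N(\eta,r)\ge\|b_+Wb_-\|$ whenever $W$ is admissible for some $U_\Omega$.
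Also $N(\eta,r)\le\sup\|b_+Wb_-\|$, where the supremum is over all unitaries $U$
and all $W$ admissible for $U$.
\end{lemma}

\begin{proof}
Let $U$ be unitary and $\Delta\in\cB(U)$. The operators
\[
 G^\pm=\tfrac12\big(X_1^\pm a_\pm+X_2^\pm a_\pm Y_2^\pm+a_\mp Y_1^\pm\big)
\]
commute with the spectral projections of $U$. Put
\[
 g(x)=\max_{0\le s\le1}\ \tfrac12\Big(\sqrt{(1+x)(1+s)}+\sqrt{(1-x)(1-s)}\Big).
\]
By the Cauchy-Schwarz inequality the expression being maximized is at most $1$,
with equality exactly when $s=x$. So $g$ is continuous, $g=1$ on $[0,1]$, and
$g<1$ on $[-1,0)$. If $a_+$ and $a_-$ are replaced by their values at a point
$\zeta$, then $\|G^\pm y\|\le g(\pm\re\zeta)$ for each unit vector $y$; to see
this, take $s=\|Y_2^\pm y\|^2$. By cutting $\BT$ into short arcs we conclude that,
on the spectral subspace of $U$ for a Borel set $B$,
\begin{equation}\label{Gbound}
 \|G^\pm\|\le\sup_{\zeta\in B}g(\pm\re\zeta).
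\end{equation}
Conversely, if $s=\pm\re\zeta\ge0$, then the numerical choices
\begin{equation}\label{Gone}
 X^\pm=\chi\,(1+s)^{-1/2}\begin{bmatrix}1&\sqrt s\end{bmatrix},\qquad
 Y^\pm=\operatorname{col}\big(\chi'\sqrt{1-s},\ \sqrt s\big),
\end{equation}
with suitable unimodular $\chi,\chi'$, give $G^\pm=1$ at $\zeta$.

By \eqref{Gbound}, $F^\pm=\epsilon(I-(1-\epsilon)G^\pm)^{-1}$ is a contraction.
Eliminating $u^\pm,v^\pm,w^\pm$ from the loop equations leaves
$y^\pm=\gamma F^\pm\alpha_\pm W^\mp y^\mp$. Each elimination is a Schur complement
with respect to an invertible block. Therefore $I-\Delta M(U)$ is invertible if
and only if $I-\gamma^2L(\Delta)$ is, where
\[
 L(\Delta)=F^+\alpha_+W^-F^-\alpha_-W^+.
\]
If $\gamma^2\rho(L(\Delta))<1$ in all unitary models, then $\mu_\bnu(M)\le1$. This
follows from Proposition \ref{P:models}, since $\cB(U)$ is closed under
multiplication by scalars of modulus at most $1$. Suppose instead that
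$\gamma^2\rho(L(\Delta))>1$ for some $\Delta\in\cB(U_\Omega)$. By continuity the
same holds for $t\Delta$ with some $0<t<1$. After multiplying $W^+$ by a scalar of
modulus less than $1$, we may assume that $\gamma^2L(t\Delta)$ has the eigenvalue
$1$. Then $\mu_\bnu(M)\ge1/t>1$. Consequently
\begin{equation}\label{sandwich}
 \sup_{\Omega,\ \Delta\in\cB(U_\Omega)}\rho(L(\Delta))\ \le\ \gamma_*^{-2}\ \le\
 \sup_{U,\ \Delta\in\cB(U)}\rho(L(\Delta)).
\end{equation}

Let $W$ be admissible for $U_\Omega$, and let $P_\pm$ be the coordinate projection
onto the points with $\pm\re\zeta>0$. Replacing $W$ by $P_+WP_-$ preserves
admissibility and does not change $b_+Wb_-$. By \eqref{Gone} we can choose
diagonal blocks $X^\pm,Y^\pm$ with $F^\pm P_\pm=P_\pm$. Choose diagonal unitaries
$\Theta_\pm$ with $\Theta_\pm\alpha_\pm=|\alpha_\pm|$, and take $W^-=W$ and
$W^+=\Theta_-W^*\Theta_+$. Then
\[
 \rho(L(\Delta))=\rho(b_+^2Wb_-^2W^*)=\|b_+Wb_-\|^2.
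\]
With \eqref{sandwich}, this proves the first assertion.

For the second, fix $0<\theta<1$ and put $\widetilde b_\pm=(b_\pm^2+\theta)^{1/2}$.
Since $|\alpha_\pm|\le4|x|$, we have $|\alpha_\pm|\le\widetilde b_\pm^{\,2}$ where
$\pm x\ge-\theta/4$. On the spectral subspace for the rest of the circle,
\eqref{Gbound} gives $\|F^\pm\|\le C_\theta\epsilon$, with $C_\theta$ depending
only on $\theta$. So for all small $\epsilon$, uniformly in the model, we have
$F^\pm\alpha_\pm=\widetilde b_\pm Z^\pm\widetilde b_\pm$ with contractions
$Z^\pm$. It follows that
\[
 \rho(L(\Delta))\le\|\widetilde b_+W^-\widetilde b_-\|\,
 \|\widetilde b_+(W^+)^*\widetilde b_-\|.
\]
Both $W^-$ and $(W^+)^*$ are admissible, and $\widetilde b_\pm\to b_\pm$ uniformly
as $\theta\downarrow0$. Now use \eqref{sandwich}.
\end{proof}

\subsection{Two estimates}

We show that $N-\nu$ is at most $o(\eta)$, but that this bound cannot be improved
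by a power of $\eta$ which is independent of $r$.

\begin{lemma}\label{L:upper}
For each fixed $r$ we have $N(\eta,r)\le\nu+o(\eta)$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
Let $\kappa>0$. The closed span in $C[0,1]$ of $1$ and the functions
$x/(x+\lambda)$, $\lambda>0$, contains every power of $1/(x+1)$, as one sees by
differentiating in $\lambda$. By the Stone-Weierstrass theorem it is all of
$C[0,1]$. So there is a finite sum $\psi(t)=\sum_jc_je^{-2\lambda_jt}$, with
$c_j$ real and $\lambda_j\ge0$, such that
\[
 \Big|f(x)-\int_0^\infty2xe^{-2xt}\psi(t)\,dt\Big|\le\kappa\qquad(0<x\le1).
\]
By \eqref{mf}, for both signs and uniformly in $0<x\le1$,
\begin{equation}\label{weights}
 m(x)^{\pm1}\int_0^\infty2xe^{-2xt}e^{\mp\eta\psi(t)}dt\le1+\kappa\eta+O(\eta^2),
\end{equation}
where the implied constant depends on $\psi$. If $A$ is a selfadjoint contraction
with finite spectrum, then
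\[
 b_+(A)Wb_-(A)=\int_0^\infty b_+(A)e^{-tA}\,[A,W]\,e^{tA}b_-(A)\,dt.
\]
For unit vectors $u$ and $v$, the Cauchy-Schwarz inequality bounds
$|\langle b_+(A)Wb_-(A)v,u\rangle|^2$ by
\[
 \|[A,W]\|^2\int_0^\infty e^{-\eta\psi(t)}\|e^{-tA}b_+(A)u\|^2dt
 \int_0^\infty e^{\eta\psi(t)}\|e^{tA}b_-(A)v\|^2dt.
\]
So \eqref{weights} gives
$\|b_+(A)Wb_-(A)\|\le(1+\kappa\eta+O(\eta^2))\|[A,W]\|$. By continuity this holds
for every selfadjoint contraction, in particular for $A=\re U$. Since $\kappa$ is
arbitrary, \eqref{real} and Lemma \ref{L:reduce} finish the proof.
\end{proof}

For the lower estimate we quote three classical facts. Let $E_n(\varphi)$ be the
uniform distance from a continuous function $\varphi$ on $J=[-\omega_0,\omega_0]$
to the polynomials of degree at most $n$. Let ${\mathcal E}_c$ be the interior of
the ellipse with foci $\pm\omega_0$ and semiaxes $\omega_0\cosh c$ and
$\omega_0\sinh c$.
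\begin{itemize}
\item[(A1)] If $\varphi$ is real, there are finitely supported probability
measures $\sigma_1,\sigma_2$ on $J$ which agree on polynomials of degree at most
$n$ and satisfy $\int\varphi\,d\sigma_1-\int\varphi\,d\sigma_2=2E_n(\varphi)$.
This is the dual form of Chebyshev's alternation theorem \cite[Chapter 3]{DL}.
\item[(A2)] We have $\limsup_nE_n(\varphi)^{1/n}\le e^{-c}$ if and only if
$\varphi$ extends holomorphically to ${\mathcal E}_c$. This is Bernstein's theorem
\cite[Chapter 7]{DL}. If the extension is bounded, then
$E_n(\varphi)=O(e^{-cn})$. The last statement follows from Cauchy's estimate for
the Chebyshev coefficients, and it holds for functions with values in a Banach
space.
\item[(A3)] Positive operators $\Sigma_1,\Sigma_2$ of trace one satisfy
$\operatorname{tr}(\Sigma_2^{1/2}\Sigma_1^{1/2})\ge1-\frac12\|\Sigma_1-\Sigma_2\|_1$,
where $\|\cdot\|_1$ is the trace norm. This is the Powers-St{\o}rmer inequality
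\cite{PS}.
\end{itemize}

\begin{lemma}\label{L:lower}
Let $0<\kappa<1$. For every $r$ sufficiently close to $1$ there are arbitrarily
small $\eta>0$ with $N(\eta,r)\ge\nu+\frac12\nu\eta^{1+\kappa}$.
\end{lemma}

\begin{proof}
Take $\omega_0=\arccos(\nu/2)$. The hypothesis $0<\nu<2$ says that
$0<\omega_0<\pi/2$, so we can fix $c>0$ with $\omega_0\cosh c<\pi/2$. For
$\re\zeta>0$ let $k_\zeta(t)=\sqrt{2\re\zeta}\,e^{-\zeta t}$. These are unit
vectors in $L^2(0,\infty)$, and
\begin{equation}\label{cauchy}
 \langle k_\zeta,k_\xi\rangle=\frac{2\sqrt{\re\zeta\,\re\xi}}{\zeta+\bar\xi}.
\end{equation}
For $\omega\in J$, the orthogonal projection $\Pi(\omega)$ onto
$\BC k_{e^{i\omega}}$ has the integral kernel
$2\cos\omega\,\exp(-te^{i\omega}-t'e^{-i\omega})$. The same formula defines a
holomorphic function with values in the trace class on the strip
$|\re\omega|<\pi/2$. This strip contains the closure of ${\mathcal E}_c$. By (A2),
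$E_n(\Pi)=O(e^{-cn})$.

Apply (A1) to $\varphi(\omega)=f(\cos\omega)$. Transfer the two measures to $\BT$
by $\omega\mapsto e^{i\omega}$, so that $\sigma_1$ has masses $p_j$ at points
$\zeta_j$ and $\sigma_2$ has masses $q_l$ at points $\xi_l$. The operators
$\Sigma_i=\int\Pi\,d\sigma_i$ satisfy
$\|\Sigma_1-\Sigma_2\|_1\le2E_n(\Pi)=O(e^{-cn})$. Moreover $\Sigma_i=S_iS_i^*$,
where $S_1$ has columns $\sqrt{p_j}\,k_{\zeta_j}$ and $S_2$ has columns
$\sqrt{q_l}\,k_{\xi_l}$. By polar decomposition and (A3),
\[
 \|S_2^*S_1\|_1=\|\Sigma_2^{1/2}\Sigma_1^{1/2}\|_1\ge1-O(e^{-cn}).
\]
By duality there is a contractive matrix $K$ with
\begin{equation}\label{K}
 \sum_{j,l}K_{jl}\sqrt{p_jq_l}\,\langle k_{\zeta_j},k_{\xi_l}\rangle
 \ge1-O(e^{-cn}).
\end{equation}

Let $\Omega$ consist of the points $\zeta_j$ and $-\bar\xi_l$. Let $W$ be the
matrix on $\BC^\Omega$ whose only nonzero entries are
\[
 W(\zeta_j,-\bar\xi_l)=\frac{\nu K_{jl}}{\zeta_j+\bar\xi_l}
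 =\nu\int_0^\infty e^{-t\zeta_j}K_{jl}\,e^{-t\bar\xi_l}\,dt.
\]
Then $\|[U_\Omega,W]\|=\nu\|K\|\le\nu$. Since $\re\zeta_j\ge\nu/2$ and
$\re\xi_l\ge\nu/2$, we also have $\|W\|\le\nu\int_0^\infty e^{-\nu t}dt=1$. So $W$
is admissible. Pair $b_+Wb_-$ with the vector having entries
$\sqrt{p_j/m(\re\zeta_j)}$ at the points $\zeta_j$ and the vector having entries
$\sqrt{q_l\,m(\re\xi_l)}$ at the points $-\bar\xi_l$. Lemma \ref{L:reduce},
together with \eqref{cauchy}, \eqref{K} and \eqref{mf}, gives
\begin{equation}\label{Nlower}
 \frac{N(\eta,r)}{\nu}
 \ge\frac{1-O(e^{-cn})}{\big(\int m^{-1}d\sigma_1\int m\,d\sigma_2\big)^{1/2}}
 \ge1+\eta E_n(\varphi)-O(\eta^2+e^{-cn}).
\end{equation}

The function $\varphi$ has a pole at $i\log(1/r)$. If $r$ is close enough to $1$,
this pole lies in ${\mathcal E}_{\kappa c/2}$. By (A2) we then have
$E_n(\varphi)\ge e^{-\kappa cn/2}$ for infinitely many $n$. For such $n$ take
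$\eta=e^{-cn/2}$. The right side of \eqref{Nlower} is at least
$1+\eta^{1+\kappa}-O(\eta^2)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{T:II}}

Suppose that $\mu_\bnu$ is semialgebraic on the plants of order $12$. Then
\eqref{Ndef} defines $N$ by a formula. By (S1) there is a nonzero polynomial
$\Phi$, of degree $d\ge1$ say, such that
\[
 \Phi(\eta,r,N(\eta,r)-\nu)=0\qquad(0<\eta,r<1).
\]
The polynomial $\Phi(\cdot,r,\cdot)$ is nonzero for all but finitely many $r$. Fix
such an $r$ for which Lemma \ref{L:lower} applies with $\kappa=1/(2d)$. By (S2)
and Lemmas \ref{L:upper} and \ref{L:lower},
\[
 N(\eta,r)-\nu\sim c_0\eta^q\quad(\eta\downarrow0),\qquad
 c_0>0,\qquad 1<q\le1+\frac1{2d}.
\]
The terms of lowest order in $\Phi(\eta,r,N-\nu)$ must cancel. So two different
monomials $\eta^iy^j$ and $\eta^{i'}y^{j'}$ of $\Phi(\cdot,r,\cdot)$ satisfy
$i+qj=i'+qj'$, and $q$ is a fraction with denominator at most $d$. There is no
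such fraction in $(1,1+\frac1{2d}]$. Hence $\mu_\bnu$ is not semialgebraic, and by
\eqref{recover} there is no exact finite test. \qed

\begin{remark}
The time-invariant blocks are essential to this proof. We do not know whether an
exact finite test exists when all blocks have the same fixed rate $\nu\in(0,2)$.
For the structure of Theorem \ref{T:I}, the sizes of such tests would have to tend
to infinity as $\nu\downarrow0$. Both theorems concern exact tests, and they do
not rule out approximation of $\mu_\bnu$ by LMIs of increasing size.
\end{remark}

\end{document}
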